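# Lossy Push-Sum: A Phase Transition in the Error of One-Way Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Push-sum computes an average over a network using only one-way messages. When messages can be lost, the agents still agree, but on a random value. Gerencsér and Hendrickx bounded the resulting error for two agents, and its size on large networks has remained open. We determine it by reading the algorithm backwards in time, which turns it into peer-to-peer averaging interleaved with local updates. Let $p$ be the loss probability and $G$ the Green function of the network at its diagonal. On vertex-transitive networks of $n$ agents with spectral gap much larger than $1/n$, we prove that $n$ times the mean squared error converges to $pG/(2-2p-pG)$ if $p<2/(2+G)$, and diverges if $p>2/(2+G)$. The complete graph has three phases, separated by $p=2/3$ and $p=2\ln 2/(1+\ln 2)$. On rings and two-dimensional tori, every positive loss rate leaves an error that does not vanish as $n$ grows. We also give a non-asymptotic bound for arbitrary strongly connected networks, and show that on a ring one server round with $K$ sampled agents divides the error floor by a factor of order $K$.

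## 1 Introduction

Push-sum is an averaging protocol in which every agent holds a value and a weight, repeatedly passes a share of both to a neighbor, and uses their ratio as its estimate [1, 2]. It needs no replies, and for this reason it underlies many optimization and learning algorithms for directed networks [3, 4]. It is exact because the total value and the total weight are conserved.

A lost message breaks this conservation. Exactness can be restored by keeping a running sum for every incoming link [5], which requires agents to identify their neighbors and store state for each of them. Alternatively, one can drop the weights. Asymmetric gossip is inexact even without losses, but its mean squared error on balanced networks of $n$ agents is $O(1/n)$ [6].

Much less is known about push-sum itself. Gerencsér and Hendrickx [7] proved that the agents still agree under random losses, and characterized the law of the limit through an invariance equation. Their error bounds are for *two* agents. Later work identified the speed of agreement [8]. To the best of our knowledge, the accuracy on large networks has remained open, including whether the error vanishes as $n\to\infty$.

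This question has a parallel in federated learning. In their analysis of FedDec, Costantini, Neglia and Spyropoulos [9] interleave random gossip with local updates. They show that the disagreement created by the updates is then controlled by a spectral quantity $\alpha=\lambda/(1-\lambda)$, and that this disagreement also controls the variance seen by a server that samples a few agents. Push-sum has this structure when time is reversed. A delivered message becomes an averaging step, a lost message becomes a local update, and *the final error becomes the disagreement*. Our analysis differs in two ways. We treat all eigenvalues at once, so that the average of $\alpha$ over the spectrum appears. We also let the size of an update depend on the current disagreement, and this feedback produces a phase transition.

The reversed process is a smoothing process in the sense of [10]. On infinite lattices, second-moment criteria in terms of the Green function are classical for such processes, and the Green quadratic form was used to prove localization in [11, 12]. Our complete-graph exponent is that of a smoothing transformation [13, 14]. Our low-dimensional argument adapts the fractional-moment method for directed polymers [15–17]. These results do not give the error of push-sum, where time tends to infinity *before* $n$ does and unnormalized moments are dominated by rare events. Lemma 7 handles this difficulty.

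We make four contributions:

- We find the critical loss rate of large vertex-transitive networks, and the exact limiting error below it.
- We bound the error on every strongly connected network below an explicit loss rate. On balanced networks, we also bound it when a server ends the run by sampling $K$ agents.
- We determine the three phases of the complete graph, and show that no balanced network has a better error exponent.
- We prove that rings and two-dimensional tori have an error floor at every positive loss rate.

## 2 System Model and the Push-Sum Algorithm

We consider $n\ge2$ agents with initial values $x_i(0)$. Agent $i$ addresses agent $j$ with probability $P_{ij}$. Each message is lost with probability $p$, unknown to its sender, and we write $q=1-p$.

> **Algorithm 1: Push-sum with losses**
>
> 1. Set $w_i=1$ for all $i$.
> 2. For $t=1,2,\dots$:
>    - Draw $i$ uniformly, $j\sim P_{i\cdot}$ and $\chi\sim\mathrm{Bernoulli}(q)$.
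>    - Agent $i$ halves $(x_i,w_i)$ and sends the other half to $j$.
>    - If $\chi=1$, agent $j$ adds the message to $(x_j,w_j)$.
> 3. The estimate of agent $i$ is $x_i/w_i$.

**Assumption 1.** The matrix $P$ is stochastic and irreducible with zero diagonal, $0<p<1$, and the draws are independent over time and of $x(0)$.

All estimates converge almost surely to $\tau^Tx(0)$, where $\tau$ is a random probability vector [7]. We measure the error by
$$R=n\,\mathbb E\|\tau-\mathbf 1/n\|_2^2=n\,\mathbb E\|\tau\|_2^2-1 .$$
Suppose the inputs are uncorrelated, with a common mean and unit variance. Then $R/n$ is the mean squared distance from the limit to the true average. As an estimate of the common mean, the limit is as accurate as an exact average of $n/(1+R)$ inputs.

We also consider ending the run with a server round like that of [9]. The run stops after an independent geometric number of steps, supported on $\{0,1,\dots\}$ with mean $nH$. The server samples $K\le n$ agents $j_1,\dots,j_K$ uniformly with replacement, and broadcasts
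$$\frac{\sum_k x_{j_k}}{\sum_k w_{j_k}}=\hat\tau^Tx(0).$$
We define $\hat R$ as $R$, with $\hat\tau$ in place of $\tau$.

Let $m$ be the stationary measure of $P$ with $\sum_i m_i=n$, and let $\rho=m_{\max}/m_{\min}$. The network is *balanced* if $m=\mathbf 1$. Put $L=\mathrm{Id}-P$ and
$$Z(v)=\sum_i m_iv_i,\qquad Q(v)=\sum_i m_iv_i^2,\qquad V(v)=Q(v)-Z(v)^2/n .$$
Thus $V$ measures disagreement. We use the same letter for a quadratic form and its symmetric bilinear form. The spectral gap is $\delta=\min_{V(v)>0}Q(v,Lv)/V(v)\in(0,2]$.

For $\varepsilon\ge0$, the discounted disagreement that $v$ generates under averaging, and its largest value for a single agent, are
$$\Phi_\varepsilon(v)=\int_0^\infty e^{-\varepsilon t}\,V(e^{-tL/2}v)\,dt,\qquad G_\varepsilon=\max_i\frac{\Phi_\varepsilon(e_i)}{m_i}.$$
We write $r_\varepsilon=pG_\varepsilon/(2q)$. Since $V(e^{-tL/2}v)\le e^{-\delta t}V(v)$,
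$$\Phi_\varepsilon\le V/(\delta+\varepsilon).\tag{1}$$

**Assumption 2** (only where stated)**.** The network is balanced, and for every $\varepsilon$ the value $\Phi_\varepsilon(e_i)$ does not depend on $i$.

Every vertex-transitive $P$, directed or not, satisfies Assumption 2. If $P$ is also normal, with eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_n$, then
$$G_\varepsilon=\frac1n\sum_{k\ge2}\frac1{1-\operatorname{Re}\lambda_k+\varepsilon}.\tag{2}$$
For symmetric $P$ this reads $G_0=\frac1n\sum_{k\ge2}(1+\alpha_k)$, where $\alpha_k=\lambda_k/(1-\lambda_k)$.

Assumption 1 holds throughout. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between lines.

## 3 Error Analysis

Our main result locates the transition and gives the error below it.

**Theorem 1.** *Consider networks satisfying Assumption 2 with $n\delta\to\infty$ and $G_0\to G<\infty$. Let $p^*=2/(2+G)$.*

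*(i) If $p<p^*$, then*
$$\lim_{n\to\infty}R=\frac{pG}{2(1-p)-pG}.$$

*(ii) If $p>p^*$, there are $c,\gamma>0$ such that $1+R\ge c\,(n\delta)^\gamma$ for all large $n$.*

Below $p^*$, losses cost a constant fraction of the sample size. Above it, the fraction retained tends to zero, and push-sum is worse than asymmetric gossip [6] by an unbounded factor. The next bound needs neither symmetry nor a limit.

**Theorem 2.** *On every network, and for every $\varepsilon\ge0$ with $r_\varepsilon<1$,*
$$R\le\frac{32\rho^4\,(r_\varepsilon+n\varepsilon G_\varepsilon)}{(1-r_\varepsilon)^3}.$$
*If moreover the network is balanced and $\varepsilon=1/H$, then*
$$\hat R\le\frac{32}{(1-r_\varepsilon)^3}\left(r_\varepsilon+\frac{5nG_\varepsilon}{qHK}\right).$$

To describe high loss rates, let
$$\psi(\theta)=(2-p)2^{-\theta}-1+\frac{p\theta}2,\qquad p^{**}=\frac{2\ln2}{1+\ln2}\approx0.819 .$$
The function $\psi$ is strictly convex, with $\psi(1)=0$ and $\psi(2)=(3p-2)/4$. The sign of $\psi'(1)$ is that of $p-p^{**}$. For $2/3<p<p^{**}$, it therefore has a unique root $\kappa\in(1,2)$.

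**Theorem 3.** *On the complete graph, as $n\to\infty$,*
$$R=\begin{cases}\dfrac p{2-3p}+o(1),&p<2/3,\\[2mm] n^{2-\kappa+o(1)},&2/3<p<p^{**},\\[1mm] \Theta(n),&p>p^{**}.\end{cases}$$
*The lower bounds in the last two cases hold on every sequence of balanced networks.*

**Theorem 4.** *(i) For any translation-invariant nearest-neighbor walk on a ring,*
$$c\max\{1,np\}\le1+R\le C\max\{1,np\},$$
*with absolute constants. If $p\le1/2$ and $H=1/(9p^2)$, then $\hat R\le C(1+np/K)$.*

*(ii) For the simple random walk on a square two-dimensional torus, $1+R\ge c(p)\,n$ with $c(p)>0$ for every $p$.*

A ring of any size therefore averages only $O(1/p)$ inputs in effect, while a server alone averages $K$. Together they average at least a constant times $\min\{n,K/p\}$. The server must act early, since sampling after convergence only returns $\tau^Tx(0)$.

To prove these results we study the reversed process. A step of Algorithm 1 multiplies $x$ and $w$ by $A=\mathrm{Id}-\frac12e_ie_i^T+\frac\chi2e_je_i^T$. Its transpose acts by
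$$v^+:=A^Tv=v+\Delta e_i,\qquad\Delta=\frac{\chi v_j-v_i}2 .$$
If $\chi=1$, agent $i$ averages with a neighbor. If $\chi=0$, it makes the local update $v_i\leftarrow v_i/2$.

Write $\langle\,\cdot\,\rangle=\sum_{i,j}P_{ij}\mathbb E_\chi[\,\cdot\,]$. For nonzero $v\ge0$ define
$$\mathcal Lf(v)=\langle f(v^+)-f(v)\rangle+\frac p2\,\frac{d}{d\sigma}f(\sigma v)\Big|_{\sigma=1},\qquad D(v)=\langle m_i\Delta^2\rangle .$$
The derivative term compensates for the mean loss of mass. It vanishes if $f$ is *scale-invariant*, meaning that $f(\sigma v)=f(v)$ for all $\sigma>0$. Let $\Sigma=\{v\ge0:Z(v)=1\}$. On a balanced network, $\tau\in\Sigma$ and
$$R=n\,\mathbb EV(\tau),\qquad 1+R=n\,\mathbb EQ(\tau).$$

The lemmas below are proved in Appendix B, and the proofs of the theorems follow them.

**Lemma 5.** *Let $F$ be continuous and scale-invariant, and let $u^0=\frac1K\sum_ke_{j_k}$. Then*
$$\mathbb E\,\mathcal LF(\tau)=0,\qquad\mathbb E\,\mathcal LF(\hat\tau)=\frac{\mathbb EF(\hat\tau)-\mathbb EF(u^0)}H .$$

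The first identity is the invariance equation of [7]. The second says that the server acts as a reset of the reversed process.

**Lemma 6.** *We have $\mathcal LZ=0$, $\;pQ/4\le D\le Q/2$, and*
$$\mathcal LQ=\frac p2Q-D,\qquad\mathcal L\Phi_\varepsilon\le G_\varepsilon D-qV+q\varepsilon\Phi_\varepsilon .$$
*The last relation is an equality under Assumption 2.*

Lemma 6 is our counterpart of the disagreement bound in [9]. It cannot be inserted into Lemma 5, because quadratic forms are not scale-invariant. We repair this by optimizing over the scale, as in the proof of Cantelli's inequality.

**Lemma 7.** *Let $\theta\in(1,2]$, and let $S\ge0$ be continuous and homogeneous of degree $\theta$. The function*
$$F(v)=\min_{s>0}\left\{|1-sZ(v)|^\theta+s^\theta S(v)\right\}$$
*is continuous and scale-invariant. On $\Sigma$ the minimizer is $s=(1+S^{1/(\theta-1)})^{-1}$, and*
$$\mathcal LF\le s^\theta\left(2^{2-\theta}\langle|m_i\Delta|^\theta\rangle+\mathcal LS\right).$$
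*For $\theta=2$ we have $F=S/(1+S)=sS$ on $\Sigma$.*

The next two lemmas treat the two sides of the threshold.

**Lemma 8.** *In the setting of Theorem 1(i), both $\mathbb E\,\mathcal LQ(\tau)$ and $\mathbb E\,\mathcal L\Phi_0(\tau)$ are $o(1/n)$.*

**Lemma 9.** *Let Assumption 2 hold, let $1<r_-\le r_\varepsilon\le r_+$, and put $N=\Phi_\varepsilon+(2q/p)Q$. There are $\gamma\in(0,1/4]$ and $c,C>0$, depending only on $p,r_-,r_+$, such that for all $b\in[0,2]$,*
$$\mathcal L(N^{1-\gamma}Z^{-b})\ge c\,QN^{-\gamma}-CQ\quad\text{on }\Sigma .$$

Finally, two lemmas produce error floors.

**Lemma 10.** *On a balanced network, let $U$ be positive, continuous and homogeneous of degree $\theta>0$. If $\mathcal LU\le-\lambda U$, then $\mathbb ED(\tau)\ge\lambda/\theta$.*

**Lemma 11.** *On the rings of Theorem 4, such a $U$ exists with $\theta=1/2$ and $\lambda=cp^2$, where $c$ is absolute. On all sufficiently large two-dimensional tori, one exists with $\theta=1/2$ and $\lambda=\lambda(p)>0$.*

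Unless stated otherwise, expectations below are taken at $v=\tau/Z(\tau)$.

*Proof of Theorem 1.* (i) Lemmas 6 and 8 give
$$\mathbb ED=\frac p2\,\mathbb EQ+o(1/n),\qquad q\,\mathbb EV=G_0\,\mathbb ED+o(1/n).$$
Hence $R=r_0(1+R)+o(1)$. Since $r_0\to pG/(2q)<1$, solving for $R$ gives the limit.

(ii) Apply Lemma 9 with $\varepsilon=0$ and $b=2(1-\gamma)$, for which the function is scale-invariant. By (1), $N\le CQ/\delta$. Lemma 5 and $Q\ge1/n$ then yield
$$\mathbb EQ\ge c\,\delta^\gamma\,\mathbb EQ^{1-\gamma}\ge c\,\delta^\gamma n^{\gamma-1}.\qquad\square$$

*Proof of Theorem 2.* We drop the subscript $\varepsilon$ and set
$$\beta=\frac{2G}{1+r},\qquad N=\Phi+\beta Q,\qquad a=\frac{m_{\max}}{\beta-G}.$$
Apply Lemma 7 with $\theta=2$ and $S=aN$. Since $\langle m_i^2\Delta^2\rangle\le m_{\max}D$, the terms in $D$ cancel by Lemma 6. Using $Q=V+1/n$ on $\Sigma$, we obtain
$$\mathcal LF\le aqs^2\left[\frac{2r/n-(1-r)V}{1+r}+\varepsilon\Phi\right].\tag{3}$$
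The vertices of $\Sigma$ are the points $e_i/m_i$, so convexity gives $\Phi\le G/m_{\min}$ and $Q\le1/m_{\min}$. Consequently
$$1\le\frac1s\le1+\rho\,\frac{\beta+G}{\beta-G}\le\frac{4\rho}{1-r}.$$
Taking expectations in (3) and using Lemma 5,
$$\frac{(1-r)^3}{16\rho^2}\,\mathbb EV\le\frac{2r}n+\frac{2\varepsilon G}{m_{\min}}.$$
Moreover, $\sum_iv_i\ge1/m_{\max}$, and therefore
$$\|\tau-\mathbf 1/n\|_2^2=\frac{\min_t\sum_i(v_i-t)^2}{(\sum_iv_i)^2}\le\frac{m_{\max}^2}{m_{\min}}V=\rho^2m_{\min}V .$$
The first bound follows because $m_{\min}\le1$.

For the second, take expectations in (3) at $\hat\tau$. As $aqs^2\Phi\le saN=F$, the last term of (3) is absorbed by the term $\varepsilon\,\mathbb EF(\hat\tau)$ in Lemma 5. Since $F(u^0)\le aN(u^0)$,
$$(1-r)\,\mathbb E[s^2V(\hat\tau)]\le\frac{2r}n+\frac{2\varepsilon}q\,\mathbb EN(u^0).$$
The samples are independent and $\Phi$ vanishes on constants, so $\mathbb E\Phi(u^0)\le G/K$. Also $\mathbb EQ(u^0)\le1/K+1/n\le2/K$. Thus $\mathbb EN(u^0)\le5G/K$, and $s\ge(1-r)/4$ finishes the proof. $\square$

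*Proof of Theorem 3.* On the complete graph $\delta\ge1$ and $G_0=(1-1/n)^2$, so the first case follows from Theorem 1.

Let $S_\theta(v)=\sum_iv_i^\theta$. On any balanced network, direct computation gives
$$\mathcal LS_\theta=\psi(\theta)S_\theta+q2^{-\theta}\sum_{i,j}P_{ij}\left[(v_i+v_j)^\theta-v_i^\theta-v_j^\theta\right].\tag{4}$$

If $p>p^{**}$, choose $\theta\in(0,1)$ with $\psi(\theta)<0$. The bracket is nonpositive, so Lemma 10 gives $\mathbb EQ\ge2\mathbb ED\ge2|\psi(\theta)|/\theta$. Since $R\le n$, this proves the third case.

Now let $2/3<p<p^{**}$. For $\theta\in(\kappa,2]$, the bracket is nonnegative and $\psi(\theta)>0$. On $\Sigma$ we have $S_\theta\ge n^{1-\theta}$ and $|S_\theta(v^+)-S_\theta(v)|\le\theta|\Delta|$. By Fact 4 in Appendix A,
$$\mathcal L(S_\theta Z^{-\theta})\ge\psi(\theta)n^{1-\theta}-\theta^2D .$$
Lemma 5 gives $1+R\ge2\psi(\theta)\theta^{-2}n^{2-\theta}$.

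For the matching upper bound, take $\theta\in(1,\kappa)$, so that $\psi(\theta)<0$. Subadditivity of $t\mapsto t^{\theta/2}$ bounds the bracket in (4) by $(2v_iv_j)^{\theta/2}$. On the complete graph and for $v\in\Sigma$, the last term of (4) is thus at most
$$\frac1{n-1}\Big(\sum_iv_i^{\theta/2}\Big)^2\le2n^{1-\theta}.$$
Also $\langle|\Delta|^\theta\rangle\le2^{-\theta}\langle v_i^\theta+v_j^\theta\rangle\le S_\theta$. Lemmas 5 and 7, with $S=aS_\theta$ and $a=3/|\psi(\theta)|$, give
$$0\le\mathbb E\left[s^\theta\left(2an^{1-\theta}-S_\theta\right)\right].$$
Here $(1+a^{1/(\theta-1)})^{-1}\le s\le1$, so $\mathbb EQ\le\mathbb ES_\theta\le Cn^{1-\theta}$. Letting $\theta$ approach $\kappa$ from both sides proves the second case. $\square$

*Proof of Theorem 4.* Lemmas 5–7 with $S=2Q$ give $\mathbb E[s^2(pQ-D)]\ge0$, where $1/3\le s\le1$. Hence $\mathbb ED\le9p\,\mathbb EQ$. Lemmas 10 and 11 now give $\mathbb EQ\ge cp$ on rings and $\mathbb EQ\ge c(p)$ on large tori. Together with $Q\ge1/n$, this proves both lower bounds.

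On a ring, (2) and the inequality $1-\cos(2\pi k/n)\ge8k^2/n^2$ for $k\le n/2$ give $G_\varepsilon\le\pi/\sqrt{8\varepsilon}$. For $p\le1/2$ and $\varepsilon=9p^2$, we get $r_\varepsilon\le1/2$ and $\varepsilon G_\varepsilon\le4p$. Theorem 2 then gives both upper bounds. For $p>1/2$, use $1+R\le n$. $\square$

## 4 Numerical Values

Table 1 evaluates the formula of Theorem 1. Its entries are limits, not simulation results.

For vertex-transitive $d$-regular expanders with diverging girth, (2) at $\varepsilon=0$ converges to the Green function $(d-1)/(d-2)$ of the $d$-regular tree. For three-dimensional tori, $\delta$ has order $n^{-2/3}$ and the limit is Watson's integral [18].

**Table 1.** Critical loss rate and limit of $R$.

| Network | $G$ | $p^*$ | $p=0.1$ | $p=0.3$ | $p=0.4$ |
|---|---|---|---|---|---|
| Complete graph | 1 | 0.667 | 0.059 | 0.273 | 0.500 |
| Expander, degree 6 | 1.25 | 0.615 | 0.075 | 0.366 | 0.714 |
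| Three-dimensional torus | 1.516 | 0.569 | 0.092 | 0.481 | 1.022 |
| Expander, degree 3 | 2 | 0.500 | 0.125 | 0.750 | 2.000 |

The three-dimensional torus tolerates more loss than the degree-3 expander, although its spectral gap vanishes. The second eigenvalue alone therefore does not predict accuracy.

In the middle phase of the complete graph, the mean squared error is $n^{1-\kappa+o(1)}$. The exponent $1-\kappa$ is approximately $-0.76$, $-0.43$ and $-0.11$ at $p=0.7$, $0.75$ and $0.8$.

## 5 Conclusion

The error of push-sum under message loss is the stationary disagreement of a process that mixes gossip with local updates. This identity leads to an exact threshold and an exact limiting error on the symmetric networks of Theorem 1. It also shows that adding agents cannot remove the error on rings and two-dimensional tori, while an early server round can lower the floor on rings.

We have not determined the precise order of the error at the critical loss rates. On irregular networks, Theorem 2 gives a sufficient condition that we do not claim is necessary.

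## Appendix A: Useful Properties

**Fact 1.** For $\theta\in(1,2]$ and real $x,h$,
$$|x+h|^\theta\le|x|^\theta+\theta\operatorname{sgn}(x)|x|^{\theta-1}h+2^{2-\theta}|h|^\theta .$$
Indeed, $\operatorname{sgn}(x)|x|^{\theta-1}$ is $(\theta-1)$-Hölder with constant $2^{2-\theta}$.

**Fact 2.** For $x>0$, $y\ge0$ and $\nu\in(0,1]$,
$$y^{1+\nu}\le x^{1+\nu}+(1+\nu)x^\nu(y-x)+\nu x^{\nu-1}(y-x)^2 .$$
To see this, multiply the tangent bound $y^\nu\le x^\nu+\nu x^{\nu-1}(y-x)$ by $y$.

**Fact 3.** Let $N$ be a positive definite quadratic form and $\theta\in(1/2,1]$. At $v\ne0$, the second derivative of $N^\theta$ in direction $e$ is at least $2\theta(2\theta-1)N(v)^{\theta-1}N(e)$. This follows by differentiating and using $N(v,e)^2\le N(v)N(e)$.

**Fact 4.** On a balanced network, let $S\ge0$ be homogeneous and $b\ge0$. Then on $\Sigma$,
$$\mathcal L(SZ^{-b})\ge\mathcal LS-b\,\langle\Delta\,(S(v^+)-S(v))\rangle .$$
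Use $Z(v^+)^{-b}=(1+\Delta)^{-b}\ge1-b\Delta$. Since $\langle\Delta\rangle=-p/2$, the term $-bS\langle\Delta\rangle$ cancels the change in the derivative term of $\mathcal L$.

## Appendix B: Proofs of Lemmas

*Proof of Lemma 5.* We first recall why $\tau$ exists. Each new ratio $x_i/w_i$ is a convex combination of old ratios, so the interval that they span never grows.

By irreducibility, some finite sequence of delivered messages has a product matrix with all entries in $[\eta,1]$, for some $\eta>0$. After that sequence, each ratio gives coefficient at least $\eta w_j/\sum_kw_k$ to the old ratio of $j$. The interval therefore shrinks by a factor of at most $1-\eta$. The sequence occurs infinitely often almost surely, so all ratios have a common limit.

Their weighted mean $\mathbf 1^Tx/\mathbf 1^Tw$ has the same limit. Hence
$$\tau=\lim_{t\to\infty}\frac{A_1^T\cdots A_t^T\mathbf 1}{\|A_1^T\cdots A_t^T\mathbf 1\|_1}.$$
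Thus $\tau$ is proportional to $A_1^T\tau'$, where $\tau'$ is a copy of $\tau$ independent of $A_1$. Since the sender is uniform, $\mathbb EF(\tau)=\mathbb EF(\tau)+\frac1n\mathbb E\mathcal LF(\tau)$.

Similarly, $\hat\tau$ is proportional to $A_1^T\cdots A_T^Tu^0$, where $T$ is the geometric time. Conditioning on whether $T=0$ gives
$$\mathbb EF(\hat\tau)=\frac{\mathbb EF(u^0)}{1+nH}+\frac{nH}{1+nH}\Big(\mathbb EF(\hat\tau)+\frac1n\mathbb E\mathcal LF(\hat\tau)\Big),$$
which rearranges to the second identity. $\square$

*Proof of Lemma 6.* We have $\langle\Delta e_i\rangle+\frac p2v=-\frac q2Lv$. For a linear form $f$ and a quadratic form $B$, it follows that
$$\mathcal Lf=-\frac q2f(Lv),\qquad\mathcal LB=-qB(v,Lv)+\langle\Delta^2B(e_i)\rangle .\tag{5}$$
Stationarity of $m$ gives $\mathcal LZ=0$ and
$$4D=pQ+q\sum_{i,j}m_iP_{ij}(v_j-v_i)^2=pQ+2q\,Q(v,Lv).$$
Since $0\le Q(v,Lv)\le Q(v)$ for $v\ge0$, the bounds on $D$ follow. By (5),
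$$\mathcal LQ=-q\,Q(v,Lv)+D=\frac p2Q-D .$$
Differentiating $\Phi_\varepsilon(e^{-tL/2}v)$ at $t=0$ gives $\Phi_\varepsilon(v,Lv)=V-\varepsilon\Phi_\varepsilon$. Insert this in (5) and use $\Phi_\varepsilon(e_i)\le G_\varepsilon m_i$, which is an equality under Assumption 2. $\square$

*Proof of Lemma 7.* Scale invariance is immediate. The first-order condition gives the minimizer, and hence continuity.

Fix $v\in\Sigma$ and its minimizer $s$, and let $f(u)=|1-sZ(u)|^\theta+s^\theta S(u)$. Then $F\le f$ everywhere and $F(v)=f(v)$. By optimality of $s$, the derivative of $f(\sigma v)$ vanishes at $\sigma=1$. Therefore $\mathcal LF(v)\le\mathcal Lf(v)$.

Apply Fact 1 to the first term of $f$. Its first-order part, together with the derivative term of $\mathcal L$, is a multiple of $\mathcal LZ=0$. Its remainder is at most $2^{2-\theta}s^\theta\langle|m_i\Delta|^\theta\rangle$. $\square$

*Proof of Lemma 8.* Fix $\beta\in(G,2q/p)$, and set $a=4/(\beta-G)$ and $N=\Phi_0+\beta Q$. Take $n$ large enough that $a(\beta-G_0)\ge2$. On $\Sigma$ we have $N\le2\beta$, and Lemma 6 gives $a\mathcal LN\le-2D+a/n$. The function $F$ of Lemma 7, with $\theta=2$ and $S=aN$, therefore satisfies
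$$\mathcal LF\le-cD+a/n,\qquad cN\le F\le aN .\tag{6}$$
By Lemma 5, $\mathbb ED=O(1/n)$, and so $\mathbb EQ=O(1/n)$. By (1), $\mathbb EF=O(1/(n\delta))\to0$.

Let $B$ be any of $Q$, $\Phi_0$, $N$. On $\Sigma$ we have $|\Delta|\le\frac12\sqrt Q$, which is at most $1/2$ and at most $C\sqrt N$. Cauchy–Schwarz gives $|B(v^+)-B(v)|\le C|\Delta|\sqrt N$. Expanding $(1+\Delta)^{-2}$,
$$\frac{B(v^+)}{Z(v^+)^2}-B(v)=B(v^+)-B(v)-2\Delta B(v)+O(\Delta^2\sqrt N).\tag{7}$$

The function $F$ is a Lipschitz function of $N/Z^2$. Thus (6) and (7) imply $(F(v^+)-F(v))^2\le C\Delta^2F(v)$. By Fact 2,
$$\mathcal L(F^{1+\nu})\le F^\nu\left[(1+\nu)(-cD+a/n)+C\nu D\right].$$
Fix $\nu\in(0,1/2]$ with $C\nu\le c/2$. Lemma 5 and Jensen's inequality give
$$\mathbb E[DF^\nu]\le\frac Cn\,(\mathbb EF)^\nu=o(1/n).$$
Since $\sqrt N\le CF^\nu$, we conclude that $\mathbb E[D\sqrt N]=o(1/n)$.

Finally, applying $\langle\cdot\rangle$ to (7) and using $\langle\Delta\rangle=-p/2$ gives $\mathcal L(B/Z^2)=\mathcal LB+O(D\sqrt N)$. The left side has mean zero by Lemma 5. $\square$

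*Proof of Lemma 9.* Write $\beta=2q/p$, $r=r_\varepsilon$ and $\theta=1-\gamma$. Then $G_\varepsilon=\beta r$ and $N(e_i)=\beta(1+r)$. By Lemma 6,
$$\mathcal LN=\beta(r-1)D+q(Q-V)+q\varepsilon\Phi_\varepsilon\ge\beta(r-1)D .$$
We have $\Delta^2\le Q/4\le N/(4\beta)$. Along the segment from $v$ to $v^+$, which avoids zero, the norm $\sqrt N$ is therefore at most $\Lambda\sqrt{N(v)}$, where $\Lambda=1+\frac12\sqrt{1+r_+}$.

Let $\omega=(1-2\gamma)\Lambda^{-2\gamma}$. Taylor's formula and Fact 3 give
$$N(v^+)^\theta-N(v)^\theta\ge\theta N(v)^{-\gamma}\left[2\Delta N(v,e_i)+\omega\Delta^2N(e_i)\right].$$
Applying $\langle\cdot\rangle$ and adding the derivative term,
$$\mathcal L(N^\theta)\ge\theta N^{-\gamma}\left[\mathcal LN-(1-\omega)\beta(1+r)D\right].$$
Choose $\gamma\in(0,1/4]$ so small that $(1-\omega)(1+r_+)\le(r_--1)/2$. Then $\mathcal L(N^\theta)\ge cDN^{-\gamma}$.

On $\Sigma$ we have $N\le\beta(1+r_+)$. Since $2\theta\ge1$, this gives $|N(v^+)^\theta-N(v)^\theta|\le C|\Delta|$. Fact 4 now yields $\mathcal L(N^\theta Z^{-b})\ge cDN^{-\gamma}-CD$. It remains to use $pQ/4\le D\le Q/2$. $\square$

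*Proof of Lemma 10.* The function $F=\log U-\theta\log Z$ is continuous and scale-invariant. By concavity, $\mathcal L\log U\le\mathcal LU/U\le-\lambda$. On $\Sigma$ we have $\Delta\ge-1/2$, so
$$-\mathcal L\log Z=\langle\Delta-\log(1+\Delta)\rangle\le D .$$
Thus $\mathcal LF\le-\lambda+\theta D$, and Lemma 5 gives the claim. $\square$

*Proof of Lemma 11.* Let $d\in\{1,2\}$ be the dimension and let $\ell\ge1$. For each site $z$ put
$$k_{zi}=e^{-\operatorname{dist}(z,i)/\ell},\qquad y_z=\sum_ik_{zi}v_i,\qquad u^z_i=\frac{k_{zi}v_i}{y_z},\qquad Q_z=Q(u^z).$$
Then $u^z\in\Sigma$ and $y_z/y_{z'}\le e^{\operatorname{dist}(z,z')/\ell}$. Let $U_0=\sum_z\sqrt{y_z}$.

*Step 1: the drift of $U_0$.* Under $v\mapsto v^+$, the vector $(k_{zi}v_i)_i$ becomes $y_z(u^z+\tilde\Delta e_i)$, where
$$\tilde\Delta=\frac12\Big(\chi\frac{k_{zi}}{k_{zj}}u^z_j-u^z_i\Big)\in\Big[-\frac12,\frac e2\Big].$$
On this interval, $\sqrt{1+t}\le1+t/2-t^2/13$. The lost messages alone give $\langle\tilde\Delta^2\rangle\ge pQ_z/4$. The matrices $k$ and $P$ commute by translation invariance, so (5) yields
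$$\mathcal L\sqrt{y_z}\le\frac q4\sum_{z'}P_{zz'}\frac{y_{z'}-y_z}{\sqrt{y_z}}-\frac p{52}\sqrt{y_z}\,Q_z .$$
Now write
$$\frac{y_{z'}-y_z}{\sqrt{y_z}}=2\left(\sqrt{y_{z'}}-\sqrt{y_z}\right)+\frac{(\sqrt{y_{z'}}-\sqrt{y_z})^2}{\sqrt{y_z}}.$$
The first part sums to zero because $P$ is doubly stochastic. For neighbors, the second is at most $\sqrt{y_z}/\ell^2$. Hence
$$\mathcal LU_0\le\frac{U_0}{\ell^2}-\frac p{52}\sum_z\sqrt{y_z}\,Q_z .\tag{8}$$

*Step 2: the $Q_z$ are not small on average.* Let $M\le C\ell^d$ be the number of sites in a ball of radius $\ell$, and let $W=\sum_iv_iy_i^{-1/2}$. By Cauchy–Schwarz on the ball around $z$,
$$\sum_z\sqrt{y_zQ_z}\ge\frac c{\sqrt M}\sum_iv_i\sum_{z:\operatorname{dist}(z,i)\le\ell}y_z^{-1/2}\ge c\sqrt M\,W .$$
On the other hand,
$$U_0=\sum_iv_i\sum_zk_{zi}y_z^{-1/2}\le\sum_iv_iy_i^{-1/2}\sum_ze^{-\operatorname{dist}(z,i)/(2\ell)}\le CMW .$$
Combine these two bounds and apply Jensen's inequality with weights $\sqrt{y_z}/U_0$. For $1/2\le\vartheta\le1$ this gives
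$$\sum_z\sqrt{y_z}\,Q_z^\vartheta\ge c\,\ell^{-d\vartheta}U_0,\tag{9}$$
with $c$ absolute.

*Step 3: rings.* For $d=1$, (8) and (9) give $\mathcal LU_0\le(\ell^{-2}-cp/\ell)U_0$, where we may assume $c\le1$. Take $\ell=2/(cp)$ and $U=U_0$.

*Step 4: tori.* Let $d=2$. From now on constants may depend on $p$, but not on $n$ or $\ell$.

For fixed $\varepsilon>0$, (2) is a Riemann sum, and its limit diverges logarithmically as $\varepsilon\downarrow0$. Fix $\varepsilon$ so that $r_\varepsilon\ge2$ on all large tori. By (1), $r_\varepsilon\le p/(2q\varepsilon)$, so Lemma 9 applies, and its form $N$ satisfies $cQ\le N\le CQ$. Put $\vartheta=1-\gamma$ and $h=N^\vartheta Z^{1/2-2\vartheta}$. Then $h$ is homogeneous of degree $1/2$, and on $\Sigma$,
$$h\le C,\qquad\mathcal Lh\ge cQ^\vartheta-CQ .$$

Let $h_z(v)=h\big((k_{zi}v_i)_i\big)=\sqrt{y_z}\,h(u^z)$. Write $u=u^z$ and $\Delta'=(\chi u_j-u_i)/2$. Then $|\tilde\Delta-\Delta'|\le u_j/\ell$, and
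$$\mathcal Lh_z(v)=\sqrt{y_z}\left[\mathcal Lh(u)+\big\langle h(u+\tilde\Delta e_i)-h(u+\Delta'e_i)\big\rangle\right].$$
On the segment between the last two arguments, $Z$ lies in $[1/2,3]$ and $N$ is comparable to $Q_z$. On that segment, therefore,
$$|\partial_ih|\le CQ_z^{\vartheta-1}\left(|N(u,e_i)|+u_i+u_j\right)+CQ_z^\vartheta .$$
Since $N\le CQ$ as quadratic forms, $\sum_iN(u,e_i)^2\le CQ_z$. Cauchy–Schwarz and double stochasticity give
$$\big\langle u_j\,(|N(u,e_i)|+u_i+u_j)\big\rangle\le CQ_z,\qquad\langle u_j\rangle=1 .$$
Consequently
$$\mathcal Lh_z\ge\sqrt{y_z}\left[(c-C/\ell)\,Q_z^\vartheta-CQ_z\right].\tag{10}$$

Set $U=U_0-\eta\sum_zh_z$. Choose $\eta>0$, independent of $\ell$, so small that $U_0/2\le U\le U_0$ and that $\eta C\le p/52$ for the constant in (10). For all large $\ell$, (8), (9) and (10) give
$$\mathcal LU\le\left(\ell^{-2}-c\,\ell^{-2\vartheta}\right)U_0 .$$
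Since $\vartheta<1$, a sufficiently large $\ell=\ell(p)$ makes the coefficient negative. $\square$
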